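\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{ex}{Example}
\newtheorem{definition}{Definition}
\newtheorem{opq}{Open Question}
\newcommand{\re}{{\mathbb R}}
\newcommand{\sr}{\operatorname{sr}}

\title{When does a hold help a feedback loop with switched delays?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a controllable linear plant whose commands suffer arbitrary delays from a finite set $D$, each delay being known to the controller when the command is sent. If no command arrives, the actuator either applies zero or holds its previous input. Jungers, D'Innocenzo and Di Benedetto asked when the hold is an improvement.

We prove that there is a plant that can be kept bounded with a hold, and not without it, if and only if $D$ is not an interval of integers. The same criterion governs stabilization to the origin if the held input decays by a factor in $(0,1)$ at each step, or if there are exactly two delays. In the latter case two states and one input suffice. We also show that a hold never lowers the optimal worst-case growth rate by more than $2$, whatever the plant and the delays. All impossibility statements cover nonlinear controllers with unlimited memory.
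\end{abstract}

\section{Introduction}

In a wireless multi-hop control network, successive commands may take routes of different lengths. They can then reach the actuator together or in the wrong order, and at some instants nothing reaches it at all. A switching model for such loops was introduced in \cite{JDD12}. It is shown there that every controllable scalar plant can be driven to the origin by a \emph{delay-dependent} controller, which knows the delay of the command it is sending, and that this fails in dimension two. The actuator of \cite{JDD12} applies zero when it receives nothing. Open Question 3 of that paper asks in which situations it would be better to repeat the previous input.

The sequel \cite{JDD14} decides controllability when future delays are known, and again postpones the comparison with a hold. Related algebraic tests for data losses appear in \cite{JKH}. The closest work on the comparison itself is due to Schenato \cite{Sch}. For random packet losses, he compares the quadratic costs of the best static gains, and finds that neither actuator dominates the other. Scaled holds and dynamic compensators have also been studied for lossy links \cite{MFS,HSJ}. For switched delays, we know of no earlier separation of the two actuators that is valid against all causal controllers, and of no description of the networks that allow one.

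We show that, for delay-dependent controllers, what matters is whether the set $D$ of delays has a gap. Our first results are lower bounds. If $D$ is an interval, such as $\{0,1,2\}$, then any stability, boundedness or growth rate obtained with a hold can be obtained without it. For arbitrary $D$, the hold lowers the optimal growth rate by at most $2$, independently of the dimension and of the length of the delays.

Our second results are constructions. For \emph{every} $D$ that is not an interval, we build a plant that diverges exponentially without a hold, whatever the controller. With a hold, a linear controller brings this plant exponentially fast to an equilibrium, and to the origin if the hold leaks. For two nonconsecutive delays, such as $\{0,2\}$, we obtain convergence to the origin without any leak, for a plant of the smallest possible dimension. Convergence to the origin without leak remains open for sets of three or more delays that have a gap.

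The phenomenon comes from overtaking. A held command lasts until the next arrival. If it overtakes an earlier command, then its effect is cut off by that command, and it moves the plant in a direction that a single command cannot produce otherwise. When $D$ is an interval, the worst case can be reached without any overtaking. When $D$ has a gap, a generalized Vandermonde determinant can vanish, and near such a zero the change of direction decides whether the plant can be controlled.

Section \ref{secProb} sets up the model. Section \ref{secLimits} contains the lower bounds and Section \ref{secGap} the constructions. Section \ref{secConc} lists the questions that remain.

\section{Problem formulation}\label{secProb}

Throughout, a \emph{plant} is a controllable system
$$x(t+1)=Ax(t)+Bu(t),\quad A\in\re^{n\times n},\ B\in\re^{n\times m}.$$
Let $D$ be a finite nonempty set of nonnegative integers, with extreme elements $d_{min}$ and $d_{max}$, and let $\Delta=d_{max}-d_{min}$. We call $D$ an \emph{interval} if it contains all integers between $d_{min}$ and $d_{max}$. At each time $t$ the controller sends a packet $v(t)\in\re^m$, which arrives at time $t+\sigma(t)$. The switching signal $\sigma(t)\in D$ is arbitrary. A time slot is \emph{occupied} if some packet arrives in it.

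\begin{definition}
The \emph{actuator with factor} $\gamma\in[0,1]$ applies
$$u(s)=\begin{cases}\sum_{t:\,t+\sigma(t)=s}v(t)&\text{if $s$ is occupied,}\\ \gamma\,u(s-1)&\text{otherwise.}\end{cases}$$
It is the \emph{zero actuator} if $\gamma=0$, a \emph{leaky hold} if $0<\gamma<1$, and the \emph{ideal hold} if $\gamma=1$.
\end{definition}

The zero actuator is the one analyzed in \cite{JDD12}, and the ideal hold is the variant proposed there. The loop is described by its state and its delay history,
\begin{align*}
\xi(t)&=(x(t),u(t-1),v(t-d_{max}),\dots,v(t-1)),\\
q(t)&=(\sigma(t-d_{max}),\dots,\sigma(t-1))\in D^{d_{max}}.
\end{align*}
An \emph{initial condition} is any pair $(\xi(0),q(0))$. We write $qd$ for the history that follows $q$ when the current delay is $d$.

\begin{definition}
A \emph{controller} is any rule that computes $v(t)$ from the initial condition and $\sigma(0),\dots,\sigma(t)$.
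\end{definition}

These data determine all states up to time $t$. The definition therefore includes the linear delay-dependent controllers of \cite{JDD12}, and also every nonlinear or time-varying feedback with memory.

\begin{definition}
Fix a plant, $D$ and $\gamma$. The plant is \emph{stabilizable} (resp.\ \emph{can be kept bounded}) if some controller gives $\xi(t)\to0$ (resp.\ $\sup_t|\xi(t)|<\infty$) for every initial condition and every $\sigma$.

The \emph{optimal growth rate} $\rho_\gamma$ is the infimum of the $r>0$ for which some controller gives $\sup_{\sigma,t}r^{-t}|\xi(t)|<\infty$ for every initial condition.

The plant \emph{diverges at rate} $r>1$ if there is an initial condition from which, for every controller, some $\sigma$ gives $\inf_t r^{-t}|\xi(t)|>0$.
\end{definition}

A plant that diverges at rate $r$ cannot be kept bounded, and has $\rho_\gamma\ge r$. We denote the spectral radius of a matrix by $\sr(\cdot)$.

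\section{Limits of the hold}\label{secLimits}

We first reduce the loop to a delay-free switching system in which the effect of $\gamma$ is explicit. We then prove the two lower bounds.

\subsection{Modeling}

Let $\bar u_t(s)$ be the input that would be applied at time $s$ if no packet were sent from time $t$ on. For $q=q(t)$ and $d\in D$, let $k(q,d)$ be the least $k\ge1$ such that slot $t+d+k$ is occupied by a packet sent before time $t$. Set $k(q,d)=\infty$ if there is none. Thus $k(q,d)$ is finite exactly when a packet with delay $d$ overtakes an earlier one.

Let $s=t+\sigma(t)$ and $k=k(q(t),\sigma(t))$. Put $w(t)=v(t)$ if slot $s$ was already occupied, and $w(t)=v(t)-\bar u_t(s)$ otherwise. Choosing $v(t)$ is equivalent to choosing $w(t)$, and
\begin{equation}\label{eq-plan}
\bar u_{t+1}(s+i)-\bar u_t(s+i)=\begin{cases}\gamma^iw(t)&\text{if }0\le i<k,\\0&\text{otherwise,}\end{cases}
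\end{equation}
with $0^0=1$. The next statement adapts the classical predictor transformation \cite{Art}.

\begin{proposition}\label{prop-pred}
Suppose that all eigenvalues of $A$ have modulus larger than $\gamma$, and let
$$z(t)=(A-\gamma I)\Big(x(t)+\sum_{j\ge0}A^{-j-1}B\bar u_t(t+j)\Big).$$
Put $H_{q,d}=\gamma^kA^{-k}$ if $k=k(q,d)$ is finite, and $H_{q,d}=0$ otherwise. Then $|z(t)|\le C|\xi(t)|$ for a constant $C$, every pair $(z(0),q(0))$ arises from an initial condition, and
\begin{equation}\label{eq-z}
z(t+1)=A\big(z(t)+A^{-d}(I-H_{q,d})Bw(t)\big),
\end{equation}
where $q=q(t)$ and $d=\sigma(t)$. Suppose moreover that $|z(t)|+|w(t)|=O(r^t)$ uniformly in $\sigma$.
\begin{itemize}
\item[(a)] If $r>\gamma$, then $|\xi(t)|=O(r^t)$ uniformly in $\sigma$.
\item[(b)] If $r<\gamma=1$, then $\xi$ is bounded uniformly in $\sigma$, and $(x(t),u(t))$ converges exponentially to an equilibrium of the plant.
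\end{itemize}
\end{proposition}

\begin{proof}
We have $\bar u_t(s+1)=\gamma\bar u_t(s)$ for $s\ge t+d_{max}$, so the series converges. For each $q(t)$, the vector $z(t)$ is linear in $\xi(t)$, and the coefficient of $x(t)$ is invertible. Since $u(t)=\bar u_{t+1}(t)$, Equation (\ref{eq-plan}) gives
$$A^{-1}z(t+1)-z(t)=(A-\gamma I)\sum_{0\le i<k}\gamma^iA^{-d-i-1}Bw(t).$$
The sum telescopes, which yields (\ref{eq-z}).

By (\ref{eq-plan}), $\bar u_t(s)-\bar u_0(s)$ is a sum over $t'<t$ of terms equal either to $0$ or to $\gamma^{s-t'-\sigma(t')}w(t')$, with a nonnegative exponent. In case (a), this gives $\bar u_t(s)=O(r^t)$ for $t-1\le s\le t+d_{max}$. The bounds on $u$, $v$ and $x$ follow from the definitions of $w$ and $z$.

In case (b), the term of index $t'$ has norm at most $|w(t')|$ and is constant for $s\ge t'+d_{max}$. Also, $\bar u_0$ is eventually constant. Hence $\bar u_t(s)$ tends exponentially to a limit $u_\infty$ as $t\to\infty$, uniformly in $s\ge t-1$, and all these quantities are bounded uniformly in $\sigma$. It follows that $v$ is bounded and that $x(t)$ tends exponentially to $(I-A)^{-1}Bu_\infty$.
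\end{proof}

\subsection{Analysis}

We begin with delay sets that have no gap. No assumption on the spectrum of $A$ is made in this subsection.

\begin{theorem}\label{thm-interval}
Let $D$ be an interval and $\gamma\in(0,1]$. If a plant is stabilizable (resp.\ can be kept bounded) with factor $\gamma$, then the same is true with the zero actuator. Moreover, $\rho_\gamma\ge\rho_0$.
\end{theorem}

\begin{proof}
The controller for the zero actuator will simulate a loop with factor $\gamma$, whose signals we mark with primes. It first sends zeros for $d_{max}+1$ steps. After resetting the clock, we may thus assume that all packets sent before time $0$ are zero.

Call packet $t\ge0$ a \emph{record} if it arrives strictly later than the packets $0,\dots,t-1$. Let $0=t_1<t_2<\dots$ be the records, let $s_i=t_i+\sigma(t_i)$, and set $s_0=d_{min}-1$. The packet sent at time $s_{i-1}-d_{min}+1$ arrives after $s_{i-1}$. Therefore $t_i\le s_{i-1}-d_{min}+1$, and $s_i-s_{i-1}\le\Delta+1$. Define
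$$\sigma'(t)=s_i-t\quad\text{when}\quad s_{i-1}<t+d_{min}\le s_i.$$
Then $d_{min}\le\sigma'(t)\le d_{max}$. Since $D$ is an interval, $\sigma'$ is a valid switching signal. Its packets occupy exactly the slots $s_1,s_2,\dots$

By controllability, $[A-\gamma I\ \ B]$ has rank $n$, so we can write $x(0)=(A-\gamma I)x'(-1)+Bh$. Start the simulated loop with $x'(0)=Ax'(-1)+Bh$, with $u'(-1)=h$, and with all past delays equal to $d_{min}$. Choose its pending packets so that $u'(s)=\gamma^{s+1}h$ for $0\le s<d_{min}$. Run the given controller against $\sigma'$. The sequence
$$\delta(s)=u'(s)-\gamma u'(s-1),\quad s\ge0,$$
vanishes outside $\{s_1,s_2,\dots\}$.

The value $\delta(s_i)$ depends on the switching only through $\sigma'(0),\dots,\sigma'(s_i-d_{min})$. These delays are determined by $s_1,\dots,s_i$, which are known at time $t_i$. The real controller can therefore send $v(t_i)=\delta(s_i)$, and zero in all other packets. Then $u=\delta$, and by induction
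$$x(t)=x'(t)-\gamma x'(t-1).$$
For $t>d_{max}$, it follows that $|\xi(t)|$ is at most a constant times the maximum of $|\xi'(t')|$ over $|t'-t|\le d_{max}+1$. Convergence, boundedness and exponential bounds all pass from $\xi'$ to $\xi$.
\end{proof}

\begin{remark}
For arbitrary $D$, one can take $\sigma'=\sigma$ in this proof, and send $\delta(s)$ in the first packet bound for slot $s$. This requires knowing $\Delta$ future delays. In particular, a hold brings no gain in stabilizability when the whole switching signal is known in advance.
\end{remark}

For a general delay set the hold can be imitated causally at a bounded cost.

\begin{theorem}\label{thm-two}
For every plant, every $D$ and every $\gamma\in(0,1]$,
$$\rho_\gamma\ge\rho_0-2\gamma.$$
\end{theorem}

\begin{proof}
Take $r>\rho_\gamma$ such that $R=r+2\gamma$ is not the modulus of an eigenvalue of $A$. We show that $\rho_0\le R$. The modes of modulus less than $R$ remain $O(R^t)$ under any input that is $O(R^t)$. We may thus discard them, and assume that all eigenvalues have modulus larger than $R$. (If no mode is left, take $v=0$.)

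For System (\ref{eq-z}) started at $(z,q)$, let
$$p_q(z)=\inf_w\ \sup_{\sigma,t}\ r^{-t}|z(t)|,$$
where $w(t)$ ranges over functions of $\sigma(0),\dots,\sigma(t)$. This is the usual value-function construction of a Lyapunov norm. The value is finite because $r>\rho_\gamma$, and it is at least $|z|$. It is a norm because the trajectory is linear in $(z,w)$. Splitting off the first step, we see that for all $z,q,d$ there is $w\in\re^m$ such that $z'=A(z+A^{-d}(I-H_{q,d})Bw)$ satisfies
\begin{equation}\label{eq-step}
p_{qd}(z')\le r\,p_q(z).
\end{equation}
Here we used that a norm attains its infimum on an affine subspace.

Now define
$$p(z)=\inf\sum_iR^{-j_i}p_{q_i}(z_i),$$
where the infimum is over finite decompositions $z=\sum_iA^{-j_i}z_i$, with integers $j_i\ge0$ and arbitrary histories $q_i$. Since $\|A^{-j}\|=O(R^{-j})$, the function $p$ is a norm. It satisfies $p\le p_q$ and $p(A^{-1}z)\le p(z)/R$.

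We claim that, for every $d\in D$, the seminorm
$$\pi_d(z)=\min_v\,p\big(A(z+A^{-d}Bv)\big)$$
is at most $R\,p(z)$. It suffices to prove $\pi_d(A^{-j}z)\le R^{1-j}p_q(z)$ for all $j\ge 0$, $q$ and $z$. For $j\ge1$, take $v=0$. For $j=0$, take $v=w$ from (\ref{eq-step}) and write $H=H_{q,d}$. Then
$$(I-H)\,A(z+A^{-d}Bw)=z'-HAz.$$
In the norm $p$, the operators $H$ and $HA$ have norms at most $\gamma/R$ and $\gamma$, respectively. Hence
$$\pi_d(z)\le\frac{r+\gamma}{1-\gamma/R}\,p_q(z)=R\,p_q(z),$$
which proves the claim.

With the zero actuator, (\ref{eq-z}) reads $z(t+1)=A(z(t)+A^{-d}Bv(t))$. Choose at each step a minimizer $v$ orthogonal to $\ker B$. Then $z(t)$ and $v(t)$ are $O(R^t)$, and Proposition \ref{prop-pred}(a) concludes the proof.
\end{proof}

\section{Delay sets with a gap}\label{secGap}

We now show that Theorem \ref{thm-interval} fails for every delay set that is not an interval. We first isolate a class of plants for which all causal controllers can be analyzed through one nonnegative matrix. We then construct the separating plants, and finally design a stabilizing controller for the ideal hold with two delays.

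\subsection{Modeling}

Suppose that $n=|D|$, that the columns of $B$ form a basis of the kernel of a nonzero row vector $c$, and that all eigenvalues of $A$ have modulus larger than $\gamma$. Let $c_{q,d}$ be any nonzero multiple of $cA^d(I-H_{q,d})^{-1}$. Its kernel is the image of $A^{-d}(I-H_{q,d})B$. By (\ref{eq-z}), the controller can move $z$ to $z'$ if and only if
\begin{equation}\label{eq-move}
c_{q,d}A^{-1}z'=c_{q,d}\,z.
\end{equation}
Suppose also that, for every $q$, the rows $(c_{q,d})_{d\in D}$ form a basis. Expand
$$c_{q,d}A^{-1}=\sum_{e\in D}a(q,d,e)\,c_{qd,e}.$$
Let $M$ be the square matrix indexed by the pairs $(q,d)\in D^{d_{max}+1}$ that has entry $|a(q,d,e)|$ in row $(q,d)$ and column $(qd,e)$, and zeros elsewhere.

\begin{proposition}\label{prop-perron}
Under these assumptions, the following hold.
\begin{itemize}
\item[(a)] If $\sr(M)<\vartheta<1$, the plant diverges at rate $1/\vartheta$.
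\item[(b)] Suppose that $M$ has an irreducible principal submatrix of spectral radius $\vartheta>1$, whose index set can be reached from every index along positive entries of $M$. Then a linear feedback $w=K(q,d)z$ gives $|z(t)|+|w(t)|=O(\vartheta^{-t})$ uniformly in $\sigma$.
\end{itemize}
\end{proposition}

\begin{proof}
For a positive vector $T$, consider the norms $V_q(z)=\max_d|c_{q,d}z|/T_{q,d}$.

(a) Take $T=\sum_{j\ge0}\vartheta^{-j}M^j\mathbf 1$, so that $MT\le\vartheta T$. Start with $z\neq0$, and always choose a delay $d$ that attains the maximum in $V_q(z)$. Whatever the controller does, (\ref{eq-move}) gives
$$T_{q,d}V_q(z)\le(MT)_{q,d}V_{qd}(z')\le\vartheta\,T_{q,d}V_{qd}(z').$$
Thus $V$ is multiplied by at least $1/\vartheta$ at each step, and we conclude from $|z|\le C|\xi|$.

(b) On the index set of the submatrix, let $T$ be its Perron vector. Extend $T$ to the other indices $i$ in order of their distance to that set, by $T_i=M_{ij}T_j/\vartheta$, where $j$ is a closer index with $M_{ij}>0$. Then $T>0$ and $MT\ge\vartheta T$. Given $z,q,d$, define $z'$ by
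$$c_{qd,e}\,z'=\operatorname{sign}a(q,d,e)\,\frac{T_{qd,e}}{(MT)_{q,d}}\;c_{q,d}z,\quad e\in D.$$
Then (\ref{eq-move}) holds and $V_{qd}(z')\le V_q(z)/\vartheta$. Both $z'$ and the corresponding $w$ are linear in $z$.
\end{proof}

\subsection{Analysis}

The gap in $D$ enters through the following fact.

\begin{proposition}\label{prop-seed}
Suppose that $D$ is not an interval, and let $n=|D|$. There are a row vector $c\in\re^{1\times n}$, a continuous family of invertible matrices $\Omega(\theta)\in\re^{n\times n}$, a value $\theta_0$ and a delay $b\in D$ with the following properties. The determinant $f(\theta)$ of the rows $(c\,\Omega(\theta)^d)_{d\in D}$ changes sign at $\theta_0$. If the row $c\,\Omega(\theta)^b$ is replaced by $c\,\Omega(\theta)^{b-1}$, the resulting determinant is nonzero at $\theta_0$.
\end{proposition}

\begin{proof}
Let $a<b$ be successive elements of $D$ with $g=b-a\ge2$. For the set $\{a,b\}$, take $c=(1,0)$, and let $\Omega(\theta)$ be the rotation with $c\,\Omega(\theta)^j=(\cos j\theta,\sin j\theta)$. The two determinants are $\sin g\theta$ and $\sin(g-1)\theta$. On a small closed interval around $\pi/g$, the first has opposite signs at the endpoints and the second does not vanish.

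Add the other elements $e$ of $D$ one at a time, so that each is either larger or smaller than all those already present. Replace $\Omega$ by $\operatorname{diag}(\Omega,\mu)$ and $c$ by $(c,1)$, with $\mu>0$. Expand the two new determinants along the last column and divide them by $\mu^e$. Up to a fixed sign, they converge uniformly to the two old determinants, as $\mu\to\infty$ if $e$ is the largest element, and as $\mu\to0$ if it is the smallest. A suitable $\mu$ therefore preserves both properties.

The final $f$ is analytic and has opposite signs at the endpoints, so it changes sign at an isolated zero $\theta_0$.
\end{proof}

\begin{theorem}\label{thm-gap}
Suppose that $D$ is not an interval, and let $\gamma\in(0,1]$. There is a plant with $|D|$ states and $|D|-1$ inputs such that:
\begin{itemize}
\item with the zero actuator, it diverges at some rate larger than one;
\item with factor $\gamma$, a linear controller $v(t)=K(q(t),\sigma(t))\xi(t)$ makes $\xi$ tend exponentially to zero if $\gamma<1$. If $\gamma=1$, it keeps $\xi$ bounded and makes $(x,u)$ tend exponentially to an equilibrium.
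\end{itemize}
\end{theorem}

\begin{proof}
We use the objects of Proposition \ref{prop-seed}, and write $\Omega=\Omega(\theta_0)$.

\emph{Step 1: a matrix of rank one.} Let $F$ be the singular matrix with rows $c\,\Omega^d$, $d\in D$, and let
$$N=F\,\Omega^{-1}\operatorname{adj}(F).$$
The entry $N_{d,e}$ is the determinant of $F$ with row $e$ replaced by $c\,\Omega^{d-1}$. In particular $N_{b,b}\ne0$. Since $F$ is singular, $N$ has rank one, say $N_{d,e}=\varphi_d\psi_e$. Its trace is zero because $\operatorname{adj}(F)F=0$. Put
$$\nu_d=N_{d,d},\quad S=\{d:\nu_d\ne0\},\quad W=\sum_d|\nu_d|.$$
As $\sum_d\nu_d=0$, the set $S$ has at least two elements, and the quantity
$$X(q)=\sum_{d:\,k(q,d)=1}\nu_d$$
satisfies $|X(q)|\le W/2$.

We claim that $X(q)\neq0$ for some $q\in S^{d_{max}}$. If $d\in S$ then $d-1\notin D$, for otherwise $\nu_d$ would be a determinant with two equal rows. So $s_-=\min S$ and $s_+=\max S$ differ by at least two. Take the history in which the packet sent at time $t-(s_+-s_--1)$ has delay $s_+$ and all the others have delay $s_-$. The only occupied slot from $t+s_-$ on is $t+s_-+1$. Hence $X(q)=\nu_{s_-}\ne0$.

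\emph{Step 2: the plants.} Fix a real $\tau$ with $|\tau|\ge W$. Since $f$ changes sign at $\theta_0$, we can choose $\theta_\lambda\to\theta_0$ with $\lambda f(\theta_\lambda)=\tau$ for all large $\lambda$. Let $\Omega_\lambda=\Omega(\theta_\lambda)$ and $A=\lambda\Omega_\lambda$, and let the columns of $B$ be a basis of $\ker c$.

For large $\lambda$, all eigenvalues of $A$ have modulus larger than one. The pair $(A,B)$ is also controllable. Otherwise $c$ would be a left eigenvector of $\Omega_\lambda$, whereas the rows $c\,\Omega_\lambda^j$ span $\re^n$ because $N_{b,b}\ne0$.

Choose the normalization $c_{q,d}=c\,\Omega_\lambda^d(I-H_{q,d})^{-1}$. Then
$$c_{q,d}=c\,\Omega_\lambda^d+\frac\gamma\lambda\,\mathbf 1_{k(q,d)=1}\;c\,\Omega_\lambda^{d-1}+O(\lambda^{-2}),$$
and by multilinearity
$$\lambda\det(c_{q,d})_{d\in D}\longrightarrow\tau+\gamma X(q)\ne0.$$
So the matrix $M$ is defined for large $\lambda$. Since $\lambda c_{q,d}A^{-1}\to c\,\Omega^{d-1}$, Cramer's rule gives
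\begin{equation}\label{eq-limit}
|a(q,d,e)|\longrightarrow\frac{|\varphi_d\psi_e|}{|\tau+\gamma X(qd)|}.
\end{equation}
The same computation applies to the zero actuator, with $0$ in place of $\gamma$.

\emph{Step 3: the zero actuator.} In this case, row $(q,d)$ of the $j$th power of the limit matrix has sum
$$|\varphi_d|\,(W/|\tau|)^{j-1}\sum_e|\psi_e|/|\tau|.$$
Hence $\sr(M)\to W/|\tau|$. If $|\tau|>W$, Proposition \ref{prop-perron}(a) shows that the plant diverges for large $\lambda$.

\emph{Step 4: the hold.} Let $L(\tau)$ be the principal submatrix of the limit matrix indexed by $S^{d_{max}+1}$. Its graph is the de Bruijn graph over $S$, so it is irreducible. After the diagonal similarity with entries $|\varphi_d|$, its entry from $(q,d)$ to $(qd,e)$ is
$$|\nu_e|\,/\,|\tau+\gamma X(qd)|.$$
The entrywise geometric mean $G$ of $L(W)$ and $L(-W)$ then has entries
$$\frac{|\nu_e|}{W}\Big(1-\frac{\gamma^2X(qd)^2}{W^2}\Big)^{-1/2}.$$
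Thus $G$ dominates an irreducible stochastic matrix, and by Step 1 it differs from that matrix. The Perron--Frobenius theorem gives $\sr(G)>1$.

The Cauchy--Schwarz inequality, applied to the sums over paths that form the entries of $G^j$, gives
$$\sr(G)^2\le\sr(L(W))\,\sr(L(-W)),$$
which is a case of Kingman's inequality \cite{Kin}. One of the two factors is therefore larger than one. By continuity, we can fix $\tau$ with
$$|\tau|>W\quad\text{and}\quad\sr(L(\tau))>1.$$
For large $\lambda$, the submatrix of $M$ indexed by $S^{d_{max}+1}$ is then irreducible and has spectral radius larger than one.

\emph{Step 5: this submatrix can be reached from every index.} If $d,e\in S$, then (\ref{eq-limit}) shows that $a(q,d,e)\ne0$ for all $q$ and large $\lambda$. It thus suffices to reach an index $(q,d)$ with $d\in S$.

Let $E\subset D\setminus S$ be nonempty. The rows $c\,\Omega^e$, $e\in E$, are independent, because $N_{b,b}\ne0$ and $b\notin E$. Their span is not invariant under $\Omega^{-1}$. Indeed, it would otherwise contain all the rows $c\,\Omega^j$, $j\in\mathbb Z$, and have dimension $n>|E|$. So there is $d\in E$ for which $c\,\Omega^{d-1}$ and the rows $c\,\Omega^e$, $e\in E$, form an independent family. Independence is an open condition. Hence, for large $\lambda$ and every $q$, we have $a(q,d,e)\ne0$ for some $e\notin E$.

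Apply this to $E=D\setminus S$, remove the resulting $d$ from $E$, and repeat. From every index with $d\notin S$, a positive entry leads to an index whose delay is in $S$ or was removed before $d$. This proves the claim of this step.

For large $\lambda$, Step 3 gives the first assertion of the theorem. Propositions \ref{prop-perron}(b) and \ref{prop-pred} give the second.
\end{proof}

\begin{ex}\label{ex-02}
Take $D=\{0,2\}$ and $\gamma=1$. Then $\theta_0=\pi/2$, $\nu_0=-1$ and $\nu_2=1$. We have $X=-1$ after a packet of delay $2$, and $X=0$ otherwise. For $\tau>2$, the limit of $\sr(M)$ is
$$\frac2\tau\ \text{ without the hold},\qquad\frac1\tau+\frac1{\tau-1}\ \text{ with it}.$$
The two actuators are thus separated for $2<\tau<(3+\sqrt5)/2$ and large $\lambda$. In this range $\rho_1\le1$, while $\rho_0\ge\tau/2-o(1)$. Consequently, the constant $2$ in Theorem \ref{thm-two} cannot be replaced by a number smaller than $(\sqrt5-1)/4$.
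\end{ex}

\subsection{Design}

With the ideal hold, the controller of Theorem \ref{thm-gap} may leave a nonzero value in the actuator. Removing this value disturbs the plant, and the ensuing corrections change the value again by an amount that depends on future delays. For two delays we can control the sign of this amount.

\begin{theorem}\label{thm-ideal}
Let $D=\{d_0,d_0+\Delta\}$ with $\Delta\ge2$. There is a plant with two states and one input that diverges at rate $1.04$ with the zero actuator, and that is exponentially stabilized with the ideal hold by a linear time-varying controller with memory. For $\Delta=2$ one can take
$$A=\begin{pmatrix}0&1\\Q&2.1\end{pmatrix},\quad B=\begin{pmatrix}0\\1\end{pmatrix},$$
with any sufficiently large $Q$.
\end{theorem}

\begin{proof}
\emph{Step 1: the plant.} Let $\tau=2.1$ and $\lambda=Q^{1/\Delta}$. Below, $o(1)$ refers to $Q\to\infty$ and is uniform in time and in the delays. After division by $\lambda$, the roots of $\mu^\Delta-\tau\mu^{\Delta-1}-Q$ tend to the $\Delta$th roots of unity. Let $\mu_1,\mu_2$ be the two roots if $\Delta=2$, and the conjugate pair near $\lambda e^{\pm2\pi i/\Delta}$ if $\Delta\ge3$. Set
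$$A=\begin{pmatrix}0&1\\a_2&a_1\end{pmatrix},\quad a_1=\mu_1+\mu_2,\quad a_2=-\mu_1\mu_2,$$
and $B=(0,1)^T$. Then $a_1=O(\lambda)$ and $|a_2|\sim\lambda^2$. Since $\mu_1\ne\mu_2$, we have $A^{-\Delta}=Q^{-1}(I-\tau A^{-1})$.

Let $b=A^{-d_0}B$, and write $z=\alpha b+\beta A^{-1}b$. In these coordinates, $A$ maps $(\alpha,\beta)$ to $(a_1\alpha+\beta,\,a_2\alpha)$. For $2\le k<\Delta$, the coordinates of $A^{-k}b$ solve $\mu_i^{-k}=\alpha+\beta\mu_i^{-1}$ for $i=1,2$, so they are $o(1)$.

Call a packet \emph{short} or \emph{long} according to its delay. Call time $t$ \emph{marked} if packet $t-\Delta+1$ is long. A long packet always has $k=\infty$. A short packet has $k=1$ exactly at marked times, and $k=\infty$ exactly when the $\Delta-1$ previous packets are short.

The input direction $A^{-d}(I-H_{q,d})B$ in (\ref{eq-z}) therefore has coordinates $g\,(1,-\ell)$ with $g>0$. For a long packet, $g=1/Q$ and $\ell=\tau$. For a short packet with the zero actuator, $g=1$ and $\ell=0$. For a short packet with the ideal hold, $g=1$ if $k=\infty$, and $\ell$ equals
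$$\ell_0(t)=\begin{cases}1&\text{if $t$ is marked,}\\o(1)&\text{otherwise.}\end{cases}$$
The exact value of $\ell_0(t)$, and whether $t$ is marked, depend only on $q(t)$. They are thus known when $w(t-1)$ is chosen.

With $y=-gw$, Equation (\ref{eq-z}) is equivalent to
\begin{equation}\label{eq-ab}
\begin{aligned}
\alpha(t+1)&=\beta(t)+\ell\,\alpha(t)+\varepsilon\,\beta(t+1),\\
y(t)&=\alpha(t)-\beta(t+1)/a_2,
\end{aligned}
\end{equation}
where $\varepsilon=(a_1-\ell)/a_2=o(1)$. The controller can prescribe $\beta(t+1)$ freely.

\emph{Step 2: the zero actuator.} Let $V=\max(|\beta|,|\beta+\tau\alpha|)$, so that $|\alpha|\le2V/\tau$. Choose the delay for which $|\beta+\ell\alpha|=V$. Then (\ref{eq-ab}) gives $V(t)\le(2/\tau+o(1))V(t+1)$. As $\tau/2=1.05$, the plant diverges at rate $1.04$ for large $Q$.

From now on the actuator is the ideal hold.

\emph{Step 3: damping $z$.} If $|\kappa(t)|\le2$ and $\kappa(t)$ is known at time $t-1$, the controller can impose the \emph{ratio} $\beta(t)=-\kappa(t)\alpha(t)$. When ratios are imposed at times $t$ and $t+1$, Equation (\ref{eq-ab}) gives
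\begin{equation}\label{eq-ratio}
\begin{aligned}
\alpha(t+1)&=(1+o(1))\,(\ell-\kappa(t))\,\alpha(t),\\
y(t)&=(1+o(1))\,\alpha(t).
\end{aligned}
\end{equation}
The \emph{damping law} takes $\kappa=4/3$ at marked times and $\kappa=2/3$ otherwise. Up to $o(1)$, the values of $|\ell-\kappa|$ are
$$\begin{array}{c|cc}&\text{short}&\text{long}\\\hline
\text{unmarked}&2/3&43/30\\
\text{marked}&1/3&23/30\end{array}$$
Let $\chi(t)$ be $1$ if packet $t$ is long, and $0$ otherwise. Each value in the table is strictly less than $\frac45\,2^{\chi(t)-\chi(t-\Delta+1)}$, and these exponents telescope. If the damping ratios hold from time $t_0$ on, then for large $Q$
\begin{equation}\label{eq-damp}
|\alpha(t)|\le2^{\Delta-1}(4/5)^{t-t_0}|\alpha(t_0)|.
\end{equation}
The factor $2^{\Delta-1}$ can be omitted if the $\Delta-1$ packets preceding $t_0$ are long. In particular, the damping law drives $z$ and $w$ to zero at rate $4/5$ from any state.

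\emph{Step 4: moving the held value.} Let $h(t)=\lim_{s\to\infty}\bar u_t(s)$. By (\ref{eq-plan}),
$$h(t+1)=h(t)-\omega(t)y(t),$$
where $\omega=Q$ for a long packet, $\omega=1$ for a short packet with $k=\infty$, and $\omega=0$ otherwise. Among any $\Delta$ consecutive times, at least one has $\omega\ge1$.

For $j\ge2$, define \emph{pulse $j$} as the following causal solution of (\ref{eq-ab}). Its state is zero up to time $j-2$, and $\beta(j-1)=1$. It has ratio $\kappa(t)=\ell_0(t)$ for $j\le t<t_0$, where $t_0=j+\Delta+12$, and the damping ratios from $t_0$ on. By (\ref{eq-ab}), $y(j-2)$ and $y(j-1)$ are $o(1)$, while $\alpha(j)$ and $y(j)$ are $1+o(1)$. We claim that, for large $Q$ and all delays,
\begin{equation}\label{eq-pos}
\sum_{t>j}\omega(t)y(t)\ge0.
\end{equation}
For $j\le t<t_0$, Equation (\ref{eq-ratio}) shows that a long packet keeps $\alpha$ positive, and that a short packet brings the state exactly to zero. If one of these packets is short, then $y(t)\ge0$ for all $t\ge j$, and (\ref{eq-pos}) holds.

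Otherwise all these packets are long. The twelve times preceding $t_0$ are then marked, and at each of them $\alpha$ is multiplied by $1.1+o(1)$. Since $\sum_{i=1}^{12}1.1^{-i}>6.8$, these times contribute at least $6Q\alpha(t_0)$ to (\ref{eq-pos}). The earlier terms are nonnegative. By (\ref{eq-damp}) without the factor $2^{\Delta-1}$, the terms with $t\ge t_0$ have total absolute value at most $(5+o(1))Q\alpha(t_0)$. This proves (\ref{eq-pos}).

Fix $Q$ so large that all the above estimates hold, and that $|y(j-2)|$, $|y(j-1)|$ and $|y(j)-1|$ are at most $1/4$. Pulse $j$ then satisfies
$$\sum_t\omega(t)y(t)\ge\tfrac34\omega(j)-\tfrac14\omega(j-1)-\tfrac14\omega(j-2).$$
Add the pulses $j=2,\dots,J$, with $J=1+\Delta\lceil3Q+4\rceil$, and call the result the \emph{unloading solution}. It starts from $z=0$. Its signals $z$ and $w$ are $O((4/5)^t)$, uniformly in $\sigma$ and $q(0)$. It decreases $h$ by a total amount $\Gamma$ that is bounded above by a constant $\bar\Gamma$ and satisfies
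$$\Gamma\ge\tfrac14\sum_{j=2}^J\omega(j)-\tfrac34Q\ge1.$$

\emph{Step 5: the controller.} On the time interval $[0,T)$, let $w$ be the sum of two inputs: that of the damping solution started at $z(0)$, and $h(0)/\bar\Gamma$ times that of the unloading solution. By linearity, there is a constant $C$ independent of $T$ such that
\begin{align*}
|z(T)|&\le C(4/5)^T\big(|z(0)|+|h(0)|\big),\\
|h(T)|&\le C|z(0)|+\big(1-1/\bar\Gamma+C(4/5)^T\big)|h(0)|.
\end{align*}
As $T\to\infty$, the nonnegative matrix formed by these coefficients tends to a triangular matrix of spectral radius $1-1/\bar\Gamma<1$. Fix a large $T$ and repeat the procedure every $T$ steps. Then $z$, $h$ and $w$ tend to zero exponentially, uniformly in $\sigma$.

Finally, for $t>d_{max}$ and $s\ge t-1$, Equation (\ref{eq-plan}) gives
$$|\bar u_t(s)-h(t)|\le\sum_{t'=t-d_{max}}^{t-1}|w(t')|.$$
Hence $u$, $v$ and $x$ also tend to zero exponentially.
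\end{proof}

Two states are necessary in Theorem \ref{thm-ideal}, since every scalar plant is stabilizable with the zero actuator \cite[Theorem 2]{JDD12}. Theorems \ref{thm-interval}, \ref{thm-gap} and \ref{thm-ideal} together give the announced criterion.

\begin{corollary}
For a finite set of delays $D$, the following are equivalent.
\begin{itemize}
\item[(i)] $D$ is not an interval.
\item[(ii)] Some plant can be kept bounded with the ideal hold, but not with the zero actuator.
\item[(iii)] For some (equivalently, every) $\gamma\in(0,1)$, some plant is stabilizable with factor $\gamma$, but not with the zero actuator.
\end{itemize}
If $|D|=2$, they are also equivalent to the following.
\begin{itemize}
\item[(iv)] Some plant is stabilizable with the ideal hold, but not with the zero actuator.
\end{itemize}
\end{corollary}

\section{Conclusion}\label{secConc}

We compared the zero actuator with the hold over all causal delay-dependent controllers. If the delays form an interval, the hold brings no gain in stabilizability, boundedness or growth rate. A single missing delay is enough to produce plants that can be kept bounded with the hold and not with the zero actuator, although the gain in growth rate never exceeds $2$. Proposition \ref{prop-perron} provides certificates for this behavior in a class of plants with $n=|D|$ and $m=n-1$. We do not give a test for arbitrary plants. Three further questions are left unanswered.

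\begin{opq}
For which sets $D$ with a gap and at least three elements is some plant stabilizable to the origin with the ideal hold, but not with the zero actuator? For such sets, Theorem \ref{thm-gap} only gives convergence to an equilibrium.
\end{opq}

\begin{opq}
What is the best constant in Theorem \ref{thm-two}? By Example \ref{ex-02}, it lies between $(\sqrt5-1)/4$ and $2$.
\end{opq}

\begin{opq}
Does Theorem \ref{thm-interval} extend to controllers that do not know the current delay? Our proof uses this knowledge to recognize the record packets.
\end{opq}

\end{document}
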